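# Sharp Sensitivity Bounds for the Symmetric ADMM with Positive-Indefinite Proximal Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract:** The linearized symmetric ADMM with relaxation factor $\alpha\in(-1,1)$ converges whenever its proximal parameter satisfies $\tau>(3+\alpha)/4$, although the proximal term is indefinite for $\tau<1$. For $\tau\ge1$ the iteration is also nonexpansive. We determine what remains of this property for each fixed $\tau\in((3+\alpha)/4,1)$, in the worst case over two-block convex problems with a saddle point. The Lipschitz constant of the $k$-th iterate with respect to the starting point has exact order $\rho^k$, where $\rho^2>1$ solves an explicit cubic. Nevertheless, two runs that start $\varepsilon$ apart, at unit distance from the solution set, always stay within $\mathcal O(1/\sqrt{\log(1/\varepsilon)})$ of each other, in any dimension. This order is attained by the limits of the two runs on polyhedral problems of dimension $\mathcal O(\log(1/\varepsilon))$. We also give a single problem in four variables on which the limit is not a Hölder function of the starting point. On that problem, no norm makes the iteration nonexpansive.

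**Key words:** Convex programming, alternating direction method of multipliers, indefinite proximal term, nonexpansiveness, algorithmic stability

## 1 Introduction

We study the two-block problem

$$\min\{\theta_1(x)+\theta_2(y)\mid Ax+By=b,\ x\in\mathcal X,\ y\in\mathcal Y\},\tag{1.1}$$

where $\theta_1,\theta_2$ are real-valued convex functions on Euclidean spaces and $\mathcal X,\mathcal Y$ are closed convex sets. Throughout, $A$ has full column rank and the Lagrangian has a saddle point. No rank condition is placed on $B$. For $\beta>0$, put

$$\mathcal L_\beta(x,y,\lambda)=\theta_1(x)+\theta_2(y)-\lambda^T(Ax+By-b)+\tfrac\beta2\|Ax+By-b\|^2 .$$

Gao and Ma [5] proposed the following linearized symmetric alternating direction method of multipliers, called PID-SADMM:

$$\begin{cases}
x^{k+1}=\arg\min\{\mathcal L_\beta(x,y^k,\lambda^k)\mid x\in\mathcal X\},\\
\lambda^{k+\frac12}=\lambda^k-\alpha\beta(Ax^{k+1}+By^k-b),\\
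y^{k+1}=\arg\min\{\mathcal L_\beta(x^{k+1},y,\lambda^{k+\frac12})+\frac12\|y-y^k\|_{D_0}^2\mid y\in\mathcal Y\},\\
\lambda^{k+1}=\lambda^{k+\frac12}-\beta(Ax^{k+1}+By^{k+1}-b).
\end{cases}\tag{1.2}$$

Here $\alpha\in(-1,1)$, $D_0=\tau rI-\beta B^TB$, and $r>0$ satisfies $r\ge\beta\|B^TB\|$. Only the product $\tau r$ matters. When $r=\beta\|B^TB\|$, the matrix $D_0$ has a negative eigenvalue exactly when $\tau<1$. We call the sequence $v^k=(y^k,\lambda^k)$ a *run*, and we write $\mathcal V^*$ for the set of $(y,\lambda)$-parts of saddle points.

Convergence was proved in [5] for $\tau\ge(\alpha^2-\alpha+4)/(\alpha^2-2\alpha+5)$. The optimal condition is $\tau>3/4$ for $\alpha=0$ [6], and $\tau>(3+\alpha)/4$ in general [8]. For $\alpha=0$ and $A=I$, the indefinite range corresponds to the primal-dual hybrid gradient method with step-size product between $1$ and $4/3$ [11]. Local linear convergence in that range has recently been studied in a modified metric [9].

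These analyses compare one run with a solution. For $\tau\ge1$ one can also compare any two runs: their distance in the $H$-norm of [5] never increases. The standard nonergodic rate rests on this fact [7]. The matrix $H$ remains positive definite for $\tau<1$, and every run still converges. This suggests a question: *how far apart can the indefinite term drive two nearby runs?*

We answer it for

$$\frac{3+\alpha}{4}<\tau<1.\tag{1.3}$$

Use the norm $\|v\|^2=r\|y\|^2+\|\lambda\|^2/\beta$. Taking suprema over all problems above and all pairs of distinct runs, define

$$\Lambda_k=\sup\frac{\|v^k-\tilde v^k\|}{\|v^0-\tilde v^0\|},\qquad M(\varepsilon)=\sup\ \sup_k\|v^k-\tilde v^k\|,\qquad M_\infty(\varepsilon)=\sup\|v^\infty-\tilde v^\infty\|.$$

In the last two, $\|v^0-\tilde v^0\|\le\varepsilon$ and $\operatorname{dist}(v^0,\mathcal V^*)\le1$, and $v^\infty$ denotes the limit. For $\tau\ge1$, $\Lambda_k$ is bounded and $M(\varepsilon)=\mathcal O(\varepsilon)$. Under (1.3) we prove

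$$\Lambda_k\asymp\rho^k,\qquad M_\infty(\varepsilon)\asymp M(\varepsilon)\asymp\frac1{\sqrt{\log(1/\varepsilon)}}\quad(0<\varepsilon\le\tfrac12),\tag{1.4}$$

with constants depending only on $\alpha$ and $\tau$. Here $\rho^2>1$ solves the cubic (4.1). For $\alpha=0$ it equals $\tau/(2\tau-1)$, so at $\tau=0.8$ a perturbation can grow by a factor $4/3$ every two iterations.

The closest results we know concern momentum methods. Attia and Koren [1] showed that accelerated gradient descent is exponentially unstable in its starting point. Bolte, Pauwels and Vaiter [2] showed that derivatives of convergent heavy-ball iterates can diverge. We are not aware of such a result for ADMM, or of a matching modulus that is uniform in time. Our proofs borrow weighted frequency-domain estimates [10], convex interpolation [12], the averaging formula for monotone pairs [3], which plays the role of a Zames–Falb multiplier [13], and slow examples built from two subspaces [4].

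Sect. 2 fixes the notation, and Sect. 3 collects the contraction inequalities. Sect. 4 determines the growth rate. Sect. 5 proves the upper bound on $M$, Sect. 6 constructs the examples, and Sect. 7 concludes.

## 2 Preliminaries

### 2.1 Some notations

Rescale $y$ by $\sqrt r$, the constraint by $\sqrt\beta$, and $\lambda$ by $1/\sqrt\beta$. We may then assume that $\beta=r=1$, $\|B\|\le1$, and the norm is Euclidean. Put

$$\gamma=1+\alpha,\qquad\delta=1-\tau,\qquad\kappa=\frac{1-\alpha}{\gamma^2},\qquad P=\tau(I-B^TB)\succeq0.$$

Then $D_0=P-\delta B^TB$, and (1.3) reads $0<\delta<(1-\alpha)/4$. We assume (1.3) unless stated otherwise. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants that depend only on $\alpha$ and $\tau$.

The $H$-norm of [5] is given by

$$\|v\|_H^2=\|y\|_{D_0}^2+\tfrac1\gamma\|\lambda+By\|^2-2\langle By,\lambda\rangle=\tau\|y\|^2-\alpha\|By\|^2+\tfrac1\gamma\|\lambda-\alpha By\|^2.$$

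Since $\tau>\max\{\alpha,0\}$, we have $\|v\|_H\asymp\|v\|$.

### 2.2 Monotone reformulation of (1.2)

For *any* sequence $v^k=(y^k,\lambda^k)$, define $c^k=\lambda^k+By^k$ and

$$a^k=-By^k-\frac{c^{k+1}-c^k}{\gamma},\qquad p^k=\lambda^k+\frac{c^{k+1}-c^k}{\gamma},\qquad q^k=B^T\lambda^k-D_0(y^k-y^{k-1}).\tag{2.1}$$

These quantities are linear in the sequence, which we often specify through $(c^k,y^k)$. They satisfy

$$a^k+p^k=c^k-2By^k,\qquad\tau y^k+q^k=B^Tc^k+D_0y^{k-1}.\tag{2.2}$$

Let $\iota$ denote an indicator function, and consider the monotone sets

$$\mathcal G_1=\{(Ax-b,p):A^Tp\in\partial(\theta_1+\iota_{\mathcal X})(x)\},\qquad\mathcal G_2=\operatorname{gph}\partial(\theta_2+\iota_{\mathcal Y}).$$

**Lemma 2.1.** *A sequence is a run if and only if $(a^k,p^k)\in\mathcal G_1$ for $k\ge0$ and $(y^k,q^k)\in\mathcal G_2$ for $k\ge1$. The map $v^k\mapsto v^{k+1}$ has Lipschitz constant $\lesssim1$, and its fixed point set is $\mathcal V^*$.*

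*Proof.* The two multiplier updates amount to $a^k=Ax^{k+1}-b$. The inclusions are then the optimality conditions of the subproblems. For a constant sequence they are the saddle point conditions.

For the difference of two runs, monotonicity gives $\|a^k\|\le\|a^k+p^k\|$ and $\tau\|y^k\|\le\|\tau y^k+q^k\|$. The Lipschitz bound follows from (2.2) and $c^{k+1}=c^k-\gamma(a^k+By^k)$. □

## 3 Contraction analysis

This section restates the known convergence argument [5, 6, 8] for arbitrary sequences, which is the form needed later. Write $\Delta f^k=f^{k+1}-f^k$.

**Lemma 3.1.** *For any $\tau$, every sequence satisfies*

$$\|v^k\|_H^2-\|v^{k+1}\|_H^2=2\langle a^k,p^k\rangle+2\langle y^{k+1},q^{k+1}\rangle+\kappa\|\Delta c^k\|^2+\|\Delta y^k\|^2_{D_0}.\tag{3.1}$$

*Proof.* From (2.1),

$$\langle a^k,p^k\rangle=-\langle By^k,\lambda^k\rangle-\gamma^{-2}\langle\Delta c^k,c^{k+1}+\alpha c^k\rangle.\tag{3.2}$$

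Combine this with

$$\begin{aligned}
2\langle\Delta c^k,c^{k+1}+\alpha c^k\rangle&=\gamma(\|c^{k+1}\|^2-\|c^k\|^2)+(1-\alpha)\|\Delta c^k\|^2,\\
2\langle y^{k+1},q^{k+1}\rangle&=2\langle By^{k+1},\lambda^{k+1}\rangle-\|y^{k+1}\|_{D_0}^2+\|y^k\|^2_{D_0}-\|\Delta y^k\|^2_{D_0}.\qquad\square
\end{aligned}$$

Applied to the difference of two runs, (3.1) gives nonexpansiveness for $\tau\ge1$. For $\tau<1$, put

$$\omega=\kappa(1-2\delta)>0,\qquad D_1=P+\delta B^TB\succeq0,\qquad E_k(v)=\|v^k\|_H^2+\omega\|\Delta y^{k-1}\|_{D_1}^2.$$

**Lemma 3.2.** *There is $C_0=C_0(\alpha,\tau)>0$ such that every sequence satisfies, for $k\ge1$,*

$$E_k-E_{k+1}\ge2\langle a^k,p^k\rangle+2\langle y^{k+1},q^{k+1}\rangle+2\omega\langle\Delta y^k,\Delta q^k\rangle+C_0\|\Delta v^k\|^2.\tag{3.3}$$

*Proof.* We have $\Delta q^k=B^T(\Delta c^k-B\Delta y^k)-(P-\delta B^TB)(\Delta y^k-\Delta y^{k-1})$. Young's inequality gives

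$$2\langle\Delta y^k,\Delta q^k\rangle\le2\langle B\Delta y^k,\Delta c^k\rangle-2(1-2\delta)\|B\Delta y^k\|^2+\|\Delta y^{k-1}\|^2_{D_1}-\|\Delta y^k\|^2_{D_1}.$$

Multiply by $\omega$ and use (3.1). This gives (3.3) with its last term replaced by

$$\kappa\|\Delta c^k-(1-2\delta)B\Delta y^k\|^2+\big(\kappa(1-2\delta)^2-\delta\big)\|B\Delta y^k\|^2+\|\Delta y^k\|_P^2.$$

Since $1-2\delta>\gamma/2$, we have $\kappa(1-2\delta)^2>(1-\alpha)/4>\delta$. Since also $P+\tau B^TB=\tau I$, the displayed form is $\gtrsim\|\Delta v^k\|^2$. □

**Lemma 3.3.** *Every run converges to a point of $\mathcal V^*$, and $\sum_k\|\Delta v^k\|^2\lesssim\operatorname{dist}(v^0,\mathcal V^*)^2$.*

*Proof.* Apply (3.3) to $v^k-v^*$, where $v^*\in\mathcal V^*$. All three inner products are nonnegative, and $E_1\lesssim\|v^0-v^*\|^2$. This proves the summability, together with $\|v^k-v^*\|\lesssim\|v^0-v^*\|$. Any cluster point is therefore a fixed point. Restarting the last estimate near a cluster point gives convergence. □

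## 4 Growth rate

Consider the cubic equation

$$4(X-1)(X-\alpha^2)\big[(1-\alpha)X-\delta Y\big]=\gamma^2\delta Y^2,\qquad Y=(2-\alpha)X-\alpha.\tag{4.1}$$

Its left side is smaller than its right side at $X=1$, and larger for large $X$. Fix a root $X=\rho^2$ with $\rho>1$, and put

$$\sigma=\frac{\delta}{1-\alpha}\Big(2-\alpha-\frac{\alpha}{\rho^2}\Big),\qquad\pi=1-\sigma.$$

Then $\sigma>0$, and (4.1) becomes

$$4\delta\pi(\rho^2-1)(\rho^2-\alpha^2)=(1-\alpha)\gamma^2\sigma^2\rho^2.\tag{4.2}$$

In particular, $\pi>0$. For $|s|\le\rho$, define the positive functions

$$F(s)=\frac{\pi}{\gamma^2}\big(\rho^2-\alpha-(1-\alpha)s\big),\qquad G(s)=\sigma-\delta+\frac{\delta s}{\rho^2}=\frac{\delta\big(\rho^2-\alpha+(1-\alpha)s\big)}{(1-\alpha)\rho^2}.$$

Because $(\rho^2-\alpha)^2-(1-\alpha)^2\rho^2=(\rho^2-1)(\rho^2-\alpha^2)$, equation (4.2) gives

$$F(s)G(s)\ge\sigma^2/4,\quad\text{with equality at }s=\pm\rho.\tag{4.3}$$

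Finally, let $S_k=\pi\langle a^k,p^k\rangle+\langle y^k,q^k\rangle$. By (3.2),

$$-S_k=\frac{\pi}{\gamma^2}\langle\Delta c^k,c^{k+1}+\alpha c^k\rangle-\sigma\langle By^k,c^k\rangle+(\sigma-\delta)\|By^k\|^2+\delta\langle By^k,By^{k-1}\rangle+\langle y^k,P\Delta y^{k-1}\rangle.\tag{4.4}$$

**Lemma 4.1.** *Any two runs satisfy $\|v^N-\tilde v^N\|\lesssim\rho^N\|v^0-\tilde v^0\|$.*

*Proof.* Take any bounded sequence, extended by zero for $k<0$, and let $\hat c(z)=\sum c^kz^{-k}$ and $\hat y(z)=\sum y^kz^{-k}$. By Parseval's identity and (4.4), $-\sum_{k\in\mathbb Z}\rho^{-2k}S_k$ is the mean over $|z|=\rho$ of

$$F(\operatorname{Re}z)\|\hat c\|^2-\sigma\operatorname{Re}\langle B\hat y,\hat c\rangle+G(\operatorname{Re}z)\|B\hat y\|^2+\operatorname{Re}(1-z^{-1})\|\hat y\|_P^2.$$

This is nonnegative by (4.3). Hence

$$\sum_{k\ge1}\rho^{-2k}S_k\lesssim\|v^0\|^2+\|v^1\|^2.\tag{4.5}$$

Now let $(c^k,y^k)$ be the difference of two runs, and let $N\ge2$. Keep $c^k$ for $k\le N$ and $y^k$ for $k<N$, so that $S_k\ge0$ for $1\le k<N$. Choose $y^N$ and $a^N$ freely, the latter through $c^{N+1}$. For $k>N$, set $y^k=0$ and $c^{k+1}=c^k$, so that $S_k=0$. Then (4.5) gives $S_N\lesssim\rho^{2N}\|v^0-\tilde v^0\|^2$.

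Put $f=B^Tc^N+D_0y^{N-1}$. By (2.2), the choice $(y^N,a^N)=(0,c^N/2)$ gives $S_N=\pi\|c^N\|^2/4$. The choice $(f/(2\tau),0)$ gives $S_N=\|f\|^2/(4\tau)$. Thus $\|c^N\|$ and $\|f\|$ obey the required bound. The true difference satisfies $\tau\|y^N\|\le\|f\|$, which completes the proof. □

The next lemma finds a sequence that grows at this rate.

**Lemma 4.2.** *Let $B=I_2$. There is a nonzero sequence $v^k\in\mathbb R^2\times\mathbb R^2$ with $\|v^k\|=\rho^k\|v^0\|$ and $\langle a^k,p^k\rangle=\langle y^k,q^k\rangle=0$ for all $k$.*

*Proof.* For $z=\pm\rho$, consider the scalar sequence $c^k=z^k$, $y^k=\sigma z^k/(2G(z))$, with $B=1$. Then $S_k=0$ by (4.3) and (4.4). A direct substitution shows that $y^kq^k$ equals $\rho^{2k}$ times a positive multiple of

$$J(z)=(2-\sigma)G(z)-\sigma\pi=\sigma-(2-\sigma)\delta(1-1/z).$$

It suffices to prove $J(\rho)\ge0\ge J(-\rho)$. Indeed, we can then place the two scalar sequences in separate coordinates and weight them so that $\langle y^k,q^k\rangle=0$. The identity $S_k=0$ then gives $\langle a^k,p^k\rangle=0$.

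Use $G(-\rho)=\sigma^2/(4F(-\rho))$ and $\gamma^2+4(\rho+1)(\rho-\alpha)=(2\rho+1-\alpha)^2$. They show that $J(-\rho)\le0$ is equivalent to

$$\pi\ge\frac{\gamma}{2\rho+1-\alpha},\quad\text{that is,}\quad\sigma\le\frac{2(\rho-\alpha)}{2\rho+1-\alpha}.\tag{4.6}$$

If $\alpha\ge0$, then $\sigma\ge2\delta$, so $J(\rho)\ge0$. Also $\sigma<\frac14(2-\alpha-\alpha/\rho^2)\le(\rho-\alpha)/(2\rho)$, which implies (4.6).

If $\alpha<0$, then $\sigma\le2\delta$ and $\pi>\gamma/2$, so (4.6) holds. Moreover, (4.2) gives $(\rho^2-1)^2\le2\delta(1-\alpha^2)\rho^2<\rho^2$, whence $\rho<2$. Since $G(-\rho)>0$, we get $\sigma>\delta(1+1/\rho)\ge2\delta(1-1/\rho)$. Thus $J(\rho)\ge0$. □

This sequence cannot be a run itself, since runs converge. We will realize an initial part of it as a small perturbation of a run. An extra coordinate, the *clock*, selects a different piece of the objective at each iteration.

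**Lemma 4.3.** *Let $t_i,s_i$ be bounded real sequences, indexed by an interval of integers, that are both strictly increasing or both strictly decreasing. Let $m_i>0$ satisfy $2m_i^2\le(t_j-t_i)(s_j-s_i)$ for each neighboring index $j=i\pm1$. Choose numbers $\varphi_i$ with $\varphi_{i+1}-\varphi_i=\frac12(s_i+s_{i+1})(t_{i+1}-t_i)$ and vectors $n_i$ with $\|n_i\|\le m_i$. Define*

$$\Theta(t,\xi)=\sup_i\big\{\varphi_i+s_i(t-t_i)+\max\{\langle n_i,\xi\rangle,0\}\big\}.$$

*Then $\Theta$ is finite and convex, and $\Theta(t,\xi)\ge\Theta(t,0)$. If $\|\xi\|\le m_j$ and $\langle n_j,\xi\rangle=0$, then $(s_j,\vartheta n_j)\in\partial\Theta(t_j,\xi)$ for every $\vartheta\in[0,1]$.*

*Proof.* Only the last assertion needs proof. For $i\ne j$, write $\varphi_j-\varphi_i-s_i(t_j-t_i)$ as a sum over the index steps between $i$ and $j$. The step from $l$ to $l+1$ contributes at least $\frac12(t_{l+1}-t_l)(s_{l+1}-s_l)$. The sum is therefore at least $\max\{m_i^2,m_j^2\}\ge\langle n_i,\xi\rangle$. Hence the $j$-th term attains the supremum at $(t_j,\xi)$, and $(s_j,\vartheta n_j)$ is a subgradient of that term. □

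**Theorem 4.1.** *Under (1.3), $\Lambda_k\asymp\rho^k$. The lower bound is attained with $A=I_3$, $B=\operatorname{diag}(0,1,1)$ and piecewise linear objectives that depend on $k$. In particular, (4.1) has exactly one root greater than $1$.*

*Proof.* The upper bound is Lemma 4.1. For the lower bound, fix $K\ge1$, take $b=0$, and let $\mathcal X=\mathcal Y=\mathbb R^3$. In the first coordinate, put

$$c^k=(1-\gamma/2)^k,\qquad y^k=\big(\tau/(1+\tau)\big)^k.$$

In this coordinate $a^k=p^k=c^k/2$ and $q^k=y^k$, and all these sequences are positive and strictly decreasing.

Build $\theta_1$ by Lemma 4.3 from the scalar pairs $(a^k,p^k)$, $0\le k<K$. Build $\theta_2$ from the pairs $(y^k,q^k)$, $1\le k\le K$. In both cases append the pair $(0,0)$, with zero vector $n_i$, so that the origin is a saddle point.

In the other two coordinates, take the sequence of Lemma 4.2. Scale it so that the norms of its $a^k,p^k,y^k,q^k$ are at most the corresponding margins $m_k$. Use its $p^k$ as the vectors $n_k$ of $\theta_1$, and its $q^k$ as those of $\theta_2$.

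By Lemmas 2.1 and 4.3, the clock combined with this sequence is a run up to step $K$. So is the clock combined with the zero sequence. Their distance grows by the factor $\rho^K$.

Both bounds hold for every root greater than $1$, so that root is unique. □

## 5 Uniform stability

Inequality (3.3) does not control the difference of two runs, because $\langle\Delta y^k,\Delta q^k\rangle$ has no sign for a difference. We repair this by adding a filtered copy of their midpoint. Let

$$\mu=\frac{\omega}{1+\omega}\in(0,1).$$

**Lemma 5.1.** *Let $(f^k,g^k)$ and $(\tilde f^k,\tilde g^k)$, $k\ge1$, lie in a monotone set. Put $f_d=(f-\tilde f)/2$ and $f_h=(f+\tilde f)/2$, and let $f_u^{k+1}=\mu f_u^k+\Delta f_h^k$, with $f_u^1$ arbitrary. Use the same notation for $g$. Then, for all $N\ge1$,*

$$-\sum_{k=1}^N\big(\langle f_d^k,g_d^k\rangle+\mu\langle f_u^k,g_u^k\rangle\big)\lesssim\|f_d^1\|\|g_d^1\|+(\|f_u^1\|+\|g_u^1\|)\max_{k\le N}(\|f_u^k\|+\|g_u^k\|).$$

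*Proof.* First suppose that $f_u^1=g_u^1=0$. Let $R_k$ be the uniform distribution on the two pairs at time $k$. Put $Q_0=R_1$ and $Q_k=\mu Q_{k-1}+(1-\mu)R_k$. By induction, $Q_{k-1}$ has mean $(f_h^k-f_u^k,\ g_h^k-g_u^k)$.

By monotonicity, the covariance

$$\Gamma_k=\tfrac12\iint\langle f-f',g-g'\rangle\,dQ_k\,dQ_k$$

is nonnegative. The formula for the covariance of a mixture gives

$$\Gamma_k-\mu\Gamma_{k-1}=(1-\mu)\big(\langle f_d^k,g_d^k\rangle+\mu\langle f_u^k,g_u^k\rangle\big).$$

The sum in the lemma is therefore at least $-\mu\Gamma_0/(1-\mu)$, and $\Gamma_0=\langle f_d^1,g_d^1\rangle$.

In general, subtract $\mu^{k-1}(f_u^1,g_u^1)$ from $(f_u^k,g_u^k)$. This changes the $k$-th summand by at most $2\mu^{k-1}$ times the last term of the asserted bound. □

**Theorem 5.1.** *Under (1.3), any two runs satisfy*

$$\sup_k\|v^k-\tilde v^k\|\lesssim\|v^0-\tilde v^0\|+\|v^1-v^0\|+\|\tilde v^1-\tilde v^0\|.\tag{5.1}$$

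*Proof.* Denote the right side by $\eta$. Define

$$d^k=\tfrac12(v^k-\tilde v^k),\qquad h^k=\tfrac12(v^k+\tilde v^k),\qquad u^0=0,\qquad u^{k+1}=\mu u^k+\Delta h^k.$$

Subscripts $d,h,u$ mark the components of these sequences and their quantities (2.1). By linearity, these obey the relations of Lemma 5.1. By Lemma 2.1, $\|d^k\|+\|u^k\|\lesssim\eta$ for $k\le2$.

Put $X_k=\langle y_d^k,q_d^k\rangle\ge0$ and $Z_k=\langle y_u^k,q_u^k\rangle$. Expanding $\Delta h^k=u^{k+1}-\mu u^k$ gives

$$\mu\langle\Delta y_u^k,\Delta q_u^k\rangle=\langle\Delta y_h^k,\Delta q_h^k\rangle-(1-\mu)(Z_{k+1}-\mu Z_k).$$

Monotonicity along each run gives

$$\langle\Delta y_d^k,\Delta q_d^k\rangle+\langle\Delta y_h^k,\Delta q_h^k\rangle=\tfrac12\langle\Delta y^k,\Delta q^k\rangle+\tfrac12\langle\Delta\tilde y^k,\Delta\tilde q^k\rangle\ge0.$$

Let $W_k=E_k(d)+\mu E_k(u)$. Add (3.3) for $d$ to $\mu$ times (3.3) for $u$. Since $\omega(1-\mu)=\mu$, the terms in $Z_{k+1}$ cancel, and we obtain

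$$\tfrac12(W_k-W_{k+1})\ge\langle a_d^k,p_d^k\rangle+\mu\langle a_u^k,p_u^k\rangle+X_{k+1}+\mu^2Z_k.\tag{5.2}$$

Sum (5.2) over $1\le k<N$. As $X_k\ge0$,

$$\sum_{k=1}^{N-1}(X_{k+1}+\mu^2Z_k)\ge\mu\sum_{k=1}^{N-1}(X_k+\mu Z_k)-\mu X_1.$$

Apply Lemma 5.1 to $\mathcal G_1$ and to $\mathcal G_2$. With $U_N=\max_{k\le N}\|u^k\|$, the result is

$$\|d^N\|^2+\|u^N\|^2\lesssim W_N\lesssim\eta(\eta+U_N).$$

This holds for every $N\ge1$, so $U_N^2\lesssim\eta(\eta+U_N)$. Hence $U_N\lesssim\eta$, and then $\|d^N\|\lesssim\eta$. □

Taking $\tilde v^k=v^{k+1}$ and restarting at step $j$ shows that $\|\Delta v^k\|\lesssim\|\Delta v^j\|$ for $j\le k$. With Lemma 3.3, this gives the last-iterate bounds

$$\|\Delta v^k\|^2\lesssim\frac{\operatorname{dist}(v^0,\mathcal V^*)^2}{k+1},\qquad\|\Delta v^k\|^2=o(1/k).$$

For comparison, the last-iterate result quoted in [11, Lemma 2.5] requires strong convexity of $\theta_2$ to compensate for the indefiniteness.

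**Theorem 5.2.** *Under (1.3), $M(\varepsilon)\lesssim1/\sqrt{\log(1/\varepsilon)}$ for $0<\varepsilon\le\frac12$.*

*Proof.* Let $N\ge1$. By Lemma 3.3, some $K<N$ satisfies $\|\Delta v^K\|^2+\|\Delta\tilde v^K\|^2\lesssim1/N$. Use Lemma 4.1 up to step $K$, and Theorem 5.1 from step $K$ onward. This yields

$$\sup_k\|v^k-\tilde v^k\|\lesssim\rho^N\varepsilon+N^{-1/2}.$$

Choose $N=\lceil\log(1/\varepsilon)/(2\log\rho)\rceil$. □

## 6 Worst-case examples

To separate the limits of two runs, we must both amplify a perturbation and preserve it. In the next lemma, the coordinate $\xi_1$ amplifies the perturbation and $\xi_2$ records it.

**Lemma 6.1.** *Let $B=(1,0)$. There are constants $\nu>0$, $\chi>1$ and a sequence $(c^k,y^k)=(c^k,\xi^k)\in\mathbb R\times\mathbb R^2$, with $c^0=1$ and $\xi^0=0$, that has the following properties.*

1. *For all $k$: $a^k\le0\le p^k$ and $a^kp^k=0$.*
2. *For odd $k$: $q^k=0$. For even $k\ge2$: $\xi_1^k+\nu\xi_2^k=0$, and $q^k$ is a positive multiple of $(1,\nu)$.*
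3. *For even $K\ge2$: $-\xi_2^K\gtrsim\chi^K$, and $\|\xi^k\|+\|q^k\|\lesssim\chi^{k-K}|\xi_2^K|$ for $1\le k\le K$.*

*Proof.* Put $c^1=1$, so that $a^0=0$ and $p^0=1$. Suppose that $k$ is odd, $c^k=c>0$, and $\xi^{k-1}=(z,-z/\nu)$ with $0\le z\le\nu c$. Define

$$\begin{aligned}
\xi^k&=\Big(\frac{c-\delta z}{\tau},-\frac z\nu\Big),&c^{k+1}&=\gamma\xi_1^k-\alpha c,\\
g&=\frac{c^{k+1}-\delta\xi_1^k-\tau z}{1+\nu^2},&z'&=z+\frac{\nu^2g}{\tau},\\
\xi^{k+1}&=(z',-z'/\nu),&c^{k+2}&=c^{k+1}-\gamma z'.
\end{aligned}$$

Substitution in (2.1) gives

$$q^k=0,\quad p^k=0,\quad a^k=c-2\xi_1^k,\qquad q^{k+1}=g\,(1,\nu),\quad a^{k+1}=0,\quad p^{k+1}=c^{k+1}-2z'.$$

As $\nu\to0$, uniformly in $z$,

$$\frac{a^k}{c}\to1-\frac2\tau<0,\qquad\frac gc\to1+\frac{\alpha\delta}{\tau}>0,\qquad\frac{p^{k+1}}c,\ \frac{c^{k+2}}c\to1+\frac{\gamma\delta}{\tau}>1.$$

Also $z'\le\nu(1+\mathcal O(\nu))c$. For a small fixed $\nu$ and some $\chi>1$, we therefore have the required signs, $c^{k+2}\ge\chi^2c$, and $0\le z'\le\nu c^{k+2}$. Thus the induction continues.

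Finally, $\|\xi^k\|+\|\xi^{k+1}\|+g\lesssim c$ and $-\xi_2^{k+1}\ge\nu g/\tau\gtrsim c$. These estimates prove the third property. □

Take data $t_i,s_i,m_i$ as in Lemma 4.3, and let $\varphi=\Theta(\cdot,0)$. A *clock problem* is a problem

$$\min\{\varphi(\langle w,y\rangle)\mid x+By=0,\ x\in\mathcal X,\ y\in\mathcal Y\},\qquad\|B\|\le1,$$

for which the origin is a saddle point. The variable $x$ and the constraint may be absent. A run of this problem *keeps time up to $K$* if, for $1\le k\le K$, we have $\langle w,y^k\rangle=t_k$ and $q^k-s_kw$ is normal to $\mathcal Y$ at $y^k$.

Let $n_i=m_i(1,\nu)/\sqrt{1+\nu^2}$ for even $i$, and $n_i=0$ for odd $i$. Enlarge the clock problem to

$$\min\{\Theta(\langle w,y\rangle,\xi)\mid x+By=0,\ x'+\xi_1=0,\ x\in\mathcal X,\ x'\le0,\ y\in\mathcal Y,\ \xi\in\mathbb R^2\}.\tag{6.1}$$

The blocks are $(x,x')$ and $(y,\xi)$. Since $\Theta(t,\xi)\ge\Theta(t,0)$, the origin is still a saddle point. For the same reason, any run of the clock problem, extended by zeros, is a run of (6.1).

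**Lemma 6.2.** *Let $K\ge2$ be even. Suppose that a run keeps time up to $K$, and that $m_k\ge m\chi^{k-K}$ for $1\le k\le K$, where $m>0$. Then some change of size $\lesssim m\chi^{-K}$ in the initial multiplier of the new constraint moves the limit of the extended run by $\gtrsim m$.*

*Proof.* By Lemma 6.1, we can choose $\varepsilon\asymp m/|\xi_2^K|\lesssim m\chi^{-K}$ so that $\varepsilon\|\xi^k\|\le m_k$ and $\varepsilon\|q^k\|\le m_k$ for $1\le k\le K$. Combine the clock run with $\varepsilon$ times the sequence of that lemma.

The first property in Lemma 6.1 is the optimality condition for $x'\le0$. The second, together with Lemma 4.3, gives the optimality condition for $(y,\xi)$. The combined sequence is thus a run up to step $K$. At that step, its $\xi_2$-coordinate is negative with magnitude $\gtrsim m$.

The function $\Theta$ is nondecreasing in $\xi_2$, and $\xi_2$ appears in no constraint. By (2.1), $-\tau\Delta\xi_2^k$ is a component of a subgradient of $\Theta$, so it is nonnegative. Hence $\xi_2$ never increases along any run. On the unperturbed run it is always zero, and the assertion follows. □

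### 6.1 A problem in four variables

**Theorem 6.1.** *For each $(\alpha,\tau)$ satisfying (1.3), there is a problem with $x\in\mathb{R}$, $y\in\mathbb R^3$ and one linear equality constraint, together with starting points $\tilde v^0\to v^0$, $\tilde v^0\ne v^0$, such that*

$$\|v^\infty-\tilde v^\infty\|\gtrsim\big|\log\|v^0-\tilde v^0\|\big|^{-5/2}.$$

*On this problem, the iteration is not nonexpansive in any norm.*

*Proof.* Use an unconstrained scalar clock with $w=1$, started at $y^0=1$, and

$$t_k=\frac1{k+1},\qquad s_k=\frac{\tau}{k(k+1)}\qquad(k\ge1).$$

The sequence $y^k=1/(k+1)$ has $q^k=\tau(y^{k-1}-y^k)=s_k$, so it is a run that keeps time forever. Also $0\in\partial\varphi(0)$, because the graph of $\partial\varphi$ is closed.

We may take $m_k\asymp k^{-5/2}$. For every even $K$, Lemma 6.2 then applies to the same problem (6.1), with $m\asymp K^{-5/2}$. A perturbation of size $\lesssim\chi^{-K}$ moves the limit by $\gtrsim K^{-5/2}$, which proves the estimate.

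Nonexpansiveness in any norm would make the limit a Lipschitz function of the starting point. □

### 6.2 Polyhedral problems attaining the modulus

By Theorem 5.1, a separation of order $K^{-1/2}$ created at step $K$ requires a clock that still moves at that speed. We use a wave that reaches the observed direction at about step $K$.

**Theorem 6.2.** *Under (1.3), $M_\infty(\varepsilon)\gtrsim1/\sqrt{\log(1/\varepsilon)}$ for $0<\varepsilon\le\frac12$. The bound is attained in dimension $\mathcal O(\log(1/\varepsilon))$, with $A=I$, $\theta_1=0$, piecewise linear $\theta_2$, and polyhedral $\mathcal X,\mathcal Y$.*

*Proof.* Let $K$ be even, $\zeta=K^{-1/2}$, and $L=\lceil\gamma K/2+2\sqrt K\rceil$. Take $K$ so large that $L\le K$ and $e^\zeta\le\chi$.

*Step 1: the subspaces.* The matrix $(e^{-\zeta|i-j|})$ is positive definite, so it is the Gram matrix of unit vectors $f_0,\dots,f_K\in\mathbb R^{K+1}$. It is also Toeplitz, so some orthogonal $U$ satisfies $Uf_j=f_{j+1}$ for $j<K$. In $\mathbb R^{K+1}\times\mathbb R^{K+1}$, put

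$$\mathcal X=\{(Uf,f)\},\qquad\mathcal Y=\{(f,f)\},\qquad B=\sqrt\tau\,I,\qquad w_0=\frac{(f_L,f_L)}{\sqrt2},\qquad w=\sqrt\tau\,w_0.$$

Thus $D_0=0$ on the clock. With $\Pi$ denoting orthogonal projection, let

$$T=\big(1-\tfrac\gamma2\big)I+\tfrac\gamma2(2\Pi_{\mathcal X}-I)(2\Pi_{\mathcal Y}-I)=\big(1-\tfrac\gamma2\big)I+\tfrac\gamma2\operatorname{diag}(U,U^T).$$

Then $\|T\|\le1$. Start from $c^0=(f_0,0)$.

*Step 2: the free wave.* Let $N_k$ be binomial with parameters $k$ and $\gamma/2$, and let $\psi(j)=e^{-\zeta|j-L|}$. Then

$$\bar t_k:=\langle w_0,T^kc^0\rangle=\frac{\mathbb E\psi(N_k)}{\sqrt2}>0\quad(k\le K),\qquad\Delta\bar t_k=\frac{\gamma}{2\sqrt2}\,\mathbb E[\psi(N_k+1)-\psi(N_k)]\quad(k<K).$$

Put $\ell=\zeta(L-\gamma k/2)$, so that $2\le\ell\le\zeta(K-k)+3$. Hoeffding's inequality gives $\Pr(N_k\ge L)\le e^{-2\ell^2}\le e^{-6-\ell}$. Together with Chebyshev's inequality, it shows that $\gamma k/2-\sqrt K\le N_k<L$ with probability at least $0.7$.

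On the latter event, the increment of $\psi$ is at least $(e^\zeta-1)e^{-\ell-1}$. It is negative only if $N_k\ge L$, and it is always at least $-(e^\zeta-1)$. Since $0.7/e-e^{-6}>1/4$,

$$\Delta\bar t_k\gtrsim\zeta e^{-\ell}\gtrsim\zeta\chi^{k-K}\qquad(0\le k<K).\tag{6.2}$$

*Step 3: the clock.* Set $t_0=s_0=0$, and $s_k=\epsilon_0\zeta\chi^{k-K}$ for $1\le k\le K$. The constant $\epsilon_0=\epsilon_0(\alpha,\tau)>0$ will be small. Define

$$By^k=\Pi_{\mathcal Y}c^k-s_kw_0,\qquad a^k=\Pi_{\mathcal X}(c^k-2By^k),\qquad c^{k+1}=c^k-\gamma(a^k+By^k).$$

For $k\ge1$, put $t_k=\langle w,y^k\rangle=\langle w_0,c^k\rangle-s_k$. Since $c^{k+1}=Tc^k-\gamma s_k(2\Pi_{\mathcal X}-I)w_0$,

$$|t_k-\bar t_k|\le2\sum_{i\le k}s_i\lesssim\epsilon_0\zeta\chi^{k-K}\qquad(1\le k\le K).$$

Fix $\epsilon_0$ small enough. By (6.2), both $t_k-t_{k-1}$ and $s_k-s_{k-1}$ are then $\gtrsim\zeta\chi^{k-K}$ for $1\le k\le K$. Lemma 4.3 applies with $m_k\asymp\zeta\chi^{k-K}$.

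The pair $(t_0,s_0)=(0,0)$ makes the origin a saddle point. Moreover, $p^k\perp\mathcal X$ and $q^k-s_kw\perp\mathcal Y$. The sequence is therefore a run that keeps time up to $K$.

*Step 4: the separation.* Apply Lemma 6.2 with $m\asymp K^{-1/2}$. We obtain two starting points of norm $\lesssim1$, at distance $\lesssim\chi^{-K}$, whose limits are $\gtrsim K^{-1/2}$ apart.

The constraint sets are cones, so replacing $\theta_2$ by $R^2\theta_2(\cdot/R)$ multiplies all runs by $R$. A fixed $R$ ensures $\operatorname{dist}(v^0,\mathcal V^*)\le1$. Taking $K$ to be a sufficiently large multiple of $\log(1/\varepsilon)$, rounded up to an even integer, finishes the proof. □

Since $M_\infty\le M$, Theorems 4.1, 5.2 and 6.2 together prove (1.4).

## 7 Conclusions

PID-SADMM has two distinct thresholds. Convergence holds for $\tau>(3+\alpha)/4$, but Lipschitz dependence of the limit on the starting point is guaranteed only for $\tau\ge1$. Between the two, a perturbation can grow at exactly the rate $\rho$, and the worst-case modulus of continuity of the limit is of order $1/\sqrt{\log(1/\varepsilon)}$. Arguments that require a nonexpansive iteration therefore cannot be carried over to the indefinite method by changing the norm. Inequality (5.1) offers a substitute.

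These are worst-case results, and the examples use matrices $B$ with a zero column. They do not show that the amplification is common in practice. The exact modulus in a fixed dimension remains open: for the problem size of Theorem 6.1, it lies between the powers $-5/2$ and $-1/2$ of $\log(1/\varepsilon)$.
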